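# Divergent Series of Steps and Exact Criteria for the Openness of Multifunctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The open mapping theorem of Chou and Penot deduces openness from a scheme in which steps of length $r_n$ reduce a residual $t_n$ to $t_{n+1}$, provided $\sum r_n$ converges. For residuals decreasing strictly to $0$, we determine exactly which schemes imply openness for closed multifunctions from complete metric spaces into metric spaces, and into normed spaces. When $r_n\to0$ we do the same for closed subanalytic multifunctions and for real analytic mappings between Euclidean spaces. The four criteria are distinct. For analytic mappings $r_n=o(1/n)$ suffices and $r_n=O(1/n)$ does not. In contrast, each bounded nonsummable sequence $(r_n)$ admits, for suitable $(t_n)$, a $C^\infty$ counterexample from $\mathbb R^5$ to $\mathbb R^3$.

**Mathematics Subject Classification (2020):** 49J53, 54C60, 47H04, 03C64.

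**Key words:** Analytic mappings, approximate openness, length spaces, multifunctions, o-minimal structures, openness.

Most open mapping theorems are proved by successive corrections: one shows that an approximate solution can be improved by a short step, and one adds up the steps. Chou and Penot [3] isolated this mechanism in the notion of a convergent product of relations. In metric spaces, with $U_r$ denoting open $r$-neighborhoods, their assumption on a multifunction $F$ reads

$$U_{t_n}(y)\subset U_{t_{n+1}}\big(F(U_{r_n}(x))\big)\qquad\text{for all }(x,y)\in F,\ n\ge0, \tag{$*$}$$

together with $\sum r_n<\infty$. A convergent series of steps also underlies the results of Pták [14], Dmitruk, Milyutin and Osmolovskii [5], Khanh [9], Borwein and Zhuang [2], and Azé, Chou and Penot [1]. It is still a hypothesis of the more recent induction theorem of Khanh, Kruger and Thao [10, Lemma 2.1]. Here we ask how much of this convergence is needed.

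Call *scheme* a pair of sequences $(r_n)$, $(t_n)$ of positive numbers with $(t_n)$ decreasing strictly to $0$. We say that $F$ *obeys* the scheme if $(*)$ holds. Set

$$\Delta_n=t_n-t_{n+1},\qquad \kappa_n=\inf_{k\ge n}\frac{r_k}{\Delta_k}.$$

For each class below, we prove that all members which obey the scheme are open if and only if the corresponding condition holds. The domains are complete. In the last two lines the spaces are Euclidean, of arbitrary dimensions, and $r_n\to0$.

| Class | Condition |
|---|---|
| closed multifunctions into metric spaces | (M) $\ \sum r_n<\infty$ |
| closed multifunctions into normed spaces, or length spaces | (L) $\ \sum\kappa_n\Delta_n<\infty$ |
| closed semialgebraic, or subanalytic, multifunctions | (S) $\ \sup_n \Delta_n/(r_nt_n)=\infty$ |
| real analytic mappings | (A) $\ \sup_n \Delta_n/(r_n\min(r_n,t_n))=\infty$ |

The first two lines are treated in Section 1. In Section 2 we show that smoothness does not help: if $(r_n)$ is bounded and $t_n=O(r_n^k)$ for every $k$, then (L) remains necessary for $C^\infty$ mappings from $\mathbb R^5$ to $\mathbb R^3$. Section 3 contains the last two lines, in which no series is required to converge. Thus the possibility of halving the residual $2^{-n}$ by a step $1/(n+1)$ implies openness for analytic mappings, but not for smooth ones.

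The works quoted above give sufficient conditions on the steps, and we know of no earlier converse for a prescribed scheme. The advantage of a length range space is known from Ioffe's work [8], and the sufficiency of (L) combines that idea with [3]. Openness of semialgebraic and definable mappings has been characterized in other terms, for instance through Hölder regularity; see [4, 11].

## 1. Metric Spaces and Length Spaces

A multifunction $F\colon X\rightrightarrows Y$ is identified with its graph, and its values may be empty. It is *open at* $(x,y)\in F$ if $F(U_r(x))$ is a neighborhood of $y$ for each $r>0$, and *open* if this holds at each point of $F$. Closed balls are denoted by $B_r(x)$. For $r>0$ and $0<t'<t$, we say that $F$ has property $P(r,t,t')$ if

$$U_t(y)\subset U_{t'}\big(F(U_r(x))\big)\qquad\text{for all }(x,y)\in F .$$

We use the following result [3, Corollary 2.3]: *if $X$ is complete and $F$ is closed and obeys a scheme with $R:=\sum r_n<\infty$, then $F$ is uniformly open and $U_{t_0}(F(x))\subset F(U_R(x))$ for each $x$.* Among general metric spaces its assumption cannot be weakened.

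**1.1. PROPOSITION.** *If* (M) *fails, there are a compact metric space $Y$ and a closed multifunction $F\colon\mathbb R\rightrightarrows Y$ which obeys the scheme and is not open.*

*Proof.* Let $Y=\{0,1\}^{\mathbb N}$, with $d(y,z)=t_{k+1}$ when $k\geq 0$ is the first index at which $y$ and $z$ differ. Thus $d(y,z)<t_n$ iff $y$ and $z$ agree at all indices less than $n$.

Set $\varphi(0)=0$, and $\varphi(y)=\infty$ if $y$ has exactly one term equal to $1$. If the first two such terms have indices $j<k$, set $\varphi(y)=\frac12\sum_{j<i<k}r_i$. As $\sum r_i=\infty$, the function $\varphi$ is lower semicontinuous, so that $F(x)=\{y:\varphi(y)\le x\}$ defines a closed multifunction. Its range contains $0$ but is not a neighborhood of $0$.

Let $y\in F(x)$ and $d(y,z)<t_n$. Put $y'=(z_0,\dots,z_n,1,1,\dots)$, so that $d(y',z)<t_{n+1}$. According as $(y_0,\dots,y_{n-1})$ contains no, one, or several terms equal to $1$, we have $\varphi(y')=0$, $\varphi(y')\le\varphi(y)+r_n/2$, or $\varphi(y')=\varphi(y)$. In each case $y'\in F(x+r_n/2)$. □

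In a length space, an inclusion at a small scale can be repeated to cover a larger scale.

**1.2. LEMMA.** *Properties $P(r,t,t')$ and $P(r',t',t'')$ imply $P(r+r',t,t'')$. If $Y$ is a length space, $P(r,t,t')$ implies $P(pr,\,t'+p(t-t'),\,t')$ for each integer $p\ge1$.*

*Proof.* The first assertion is immediate. If $Y$ is a length space, $a>0$ and $d(y,z)<t+a$, there is $z_1$ with $d(y,z_1)<t$ and $d(z_1,z)<a$. Hence $P(r,t,t')$ implies $P(r,t+a,t'+a)$. We take $a=j(t-t')$ for $j=p-1,\dots,0$ and compose. □

The counterexamples in the next theorem and in Section 2 omit small holes. The following function gives a size for these holes which decreases as fast as the scheme demands but never vanishes.

**1.3. LEMMA.** *If* (L) *fails, there is a decreasing $C^\infty$ function $h\colon\mathbb R\to(0,\infty)$ such that $h(c)\le e^{-c}$ for $c\ge0$ and*

$$h(c+3r_n)\le\max\big(h(c)-2\Delta_n,\ t_{n+1}/128\big)\qquad(c\in\mathbb R,\ n\ge0). \tag{1}$$

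*Proof.* The sequence $(\kappa_n)$ is nondecreasing and $\sum\Delta_n<\infty$. Hence $\kappa_n\to\infty$ and $\Delta_n/r_n\to0$.

Let $\psi(x)=x(1-\frac12\log x)^2$ for $0<x\le1$ and $\psi(x)=1$ for $x\ge1$. This function is nondecreasing and $\int_0^1dx/\psi(x)=2$. Therefore

$$\int_b^1\frac{dx}{\psi(x)}\le2(1-b)\qquad(0<b<1). \tag{2}$$

For $a>0$ set

$$w(a)=\sup\Big\{\frac{\Delta_n}{r_n}\,\psi\Big(\frac a{t_n}\Big):\ t_{n+1}\le a\Big\}.$$

The function $w$ is positive, bounded and nondecreasing, and $w\le1/\kappa_n$ on $[t_{n+1},t_n)$. Thus $1/w$ is not integrable at $0$.

Take a $C^\infty$ function $\chi\ge0$ with support in $[1,2]$ and integral $1$, and put

$$V(a)=a+\int_0^\infty w(128b)\,\chi(b/a)\,\frac{db}a .$$

Then $V$ is of class $C^\infty$ on $(0,\infty)$ and $a+w(128a)\le V(a)\le a+w(256a)$. With $D=a\,d/da$, differentiation under the integral sign gives

$$|D^kV(a)|\le C_k\big(a+w(256a)\big)\qquad(k\ge0). \tag{3}$$

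The function $1/V$ is not integrable at $0$ either. This is clear if $w(256a)\ge a$ for all small $a$. Otherwise there are arbitrarily small $b$ with $w(256b)<b$, and for these $\int_{b/2}^b da/V(a)\ge1/4$.

Since moreover $V(a)-a$ is bounded, the solution of $h'=-V(h)$, $h(0)=1$, is defined and positive on $\mathbb R$. As $V(a)\ge a$, we have $h(c)\le e^{-c}$ for $c\ge0$.

To prove (1) we may suppose $h(c)>t_{n+1}/128$. Let $a_*$ be the right-hand side of (1). The time taken by $h$ to go from $h(c)$ to $a_*$ is

$$\int_{a_*}^{h(c)}\frac{da}{V(a)}\le\frac{r_nt_n}{128\Delta_n}\int_I\frac{dx}{\psi(x)},$$

where $I\subset[t_{n+1}/t_n,\infty)$ is an interval of length at most $256\Delta_n/t_n$. By (2) the last integral is at most $258\Delta_n/t_n$, so the time is less than $3r_n$. □

**1.4. THEOREM.** (a) *Suppose* (L) *holds. Let $X$ be a complete metric space, let $Y$ be a length space, and let $F\colon X\rightrightarrows Y$ be closed and obey the scheme. Then $F$ is uniformly open, and*

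$$U_{t_m}(F(x))\subset F(U_R(x))\qquad\text{whenever }R>2\sum_{n\ge m}\kappa_n\Delta_n .$$

(b) *If* (L) *fails, some closed multifunction $F\colon\mathbb R\rightrightarrows\mathbb R$ obeys the scheme and is not open.*

*Proof.* (a) Fix $\varepsilon>0$ and let $n_0=m$. Given $n_j$, choose $k_j\ge n_j$ with $r_{k_j}/\Delta_{k_j}\le\kappa_{n_j}+\varepsilon$, and set $n_{j+1}=k_j+1$. Then $L_j:=t_{n_j}-t_{n_{j+1}}\ge\Delta_{k_j}$, so that $p_j:=\lceil L_j/\Delta_{k_j}\rceil\le2L_j/\Delta_{k_j}$. By Lemma 1.2, $F$ has property $P(p_jr_{k_j},t_{n_j},t_{n_{j+1}})$. Moreover

$$\sum_jp_jr_{k_j}\le2\sum_j(\kappa_{n_j}+\varepsilon)L_j\le2\sum_{n\ge m}\kappa_n\Delta_n+2\varepsilon t_m .$$

We apply [3, Corollary 2.3] to this new scheme.

(b) With $h$ as in Lemma 1.3, choose $c_j$ such that $h(c_j)\le2^{-j-2}$. For $x\ge0$ let $F(x)$ be the complement of the union of the open intervals with centers $2^{-j}$ and radii $h(c_j+4x)$. These intervals have disjoint closures. For $x<0$ let $F(x)=\emptyset$.

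The graph is closed, and the range contains $0$ but no $2^{-j}$. By (1), for $x\ge0$ and $z\in\mathbb R$,

$$d\big(z,F(x+\tfrac34r_n)\big)\le\max\big(d(z,F(x))-2\Delta_n,\ t_{n+1}/128\big).$$

This is less than $t_{n+1}$ when $d(z,F(x))<t_n$. □

**1.5. Remarks.** (a) If $(r_n/\Delta_n)$ is nondecreasing, then $\kappa_n\Delta_n=r_n$, and (L) coincides with (M).

(b) One has (M) ⇒ (L) ⇒ (S) ⇒ (A). For the second implication, note that if $\Delta_k\le Cr_kt_k$ for all $k$, then $\kappa_n\ge1/(Ct_n)$, while $\sum\Delta_n/t_n=\infty$ because $t_n\to0$.

(c) None of these implications can be reversed, even when $r_n\to0$. For the first, take $t_n=2^{-n}$, with $r_n=1/(n+1)$ for even $n$ and $r_n=1/n^2$ for odd $n$; then $\kappa_n\Delta_n\le\min(r_n,2r_{n+1})$. For the other two, take $r_n=1/(n+1)$, with $t_n=2^{-n}$ and $t_n=(n+1)^{-1/2}$ respectively.

## 2. A Smooth Counterexample

The multifunction of Theorem 1.4(b) takes values on both sides of a hole at the same point. A smooth mapping must instead pass around the hole, within the prescribed step and from every starting point. We arrange this by means of a cone whose image under $z\mapsto z^3$ overlaps itself.

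Let $h\colon\mathbb R\to(0,\infty)$ be continuous and decreasing. Let $\tau$ be an even $C^\infty$ function on $\mathbb R\setminus\{0\}$ such that

$$-s\tau'(s)\ge1+s^2\quad(s\ne0),\qquad h(\tau(s))\le s^6\quad(0<|s|\le\tfrac14). \tag{4}$$

With the conventions $\tau(0)=\infty$ and $h(\infty)=0$, set

$$c(\rho,s)=\rho^2+\tau(s),\qquad\sigma(\rho,s)=h(c(\rho,s))^{1/3},\qquad q(x)=(1+4i)x_1^2+(1-4i)x_2^2,$$

where $x=(x_1,x_2)\in\mathbb R^2$. Define $f\colon\mathbb R^5\to\mathbb R\times\mathbb C=\mathbb R^3$ by

$$f(\rho,s,x,\theta)=\Big(\rho s,\ e^{i\theta}\big(\sigma(\rho,s)+q(x)\big)^3\Big). \tag{5}$$

We have $f(0)=0$. If $\rho s\neq0$, then $\sigma(\rho,s)>0$, while $\operatorname{Re}q\ge0$. Thus *the range of $f$ omits all the points $(u,0)$ with $u\ne0$*, and $f$ is not open.

The first lemma shows that $c$ can be increased while the first component of $f$ is prescribed.

**2.1. LEMMA.** *Let $0<r\le\frac14$, $0<t\le r^2$, $\lambda\in[0,r]$ and $|u'-\rho s|\le t$. There is $(\rho',s')$ within distance $4r$ of $(\rho,s)$ such that $\rho's'=u'$ and*

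$$\begin{aligned}c(\rho',s')&=c(\rho,s)+\lambda&&\text{if }|s|\ge r,\\ c(\rho',s')&\ge\min\big(c(\rho,s),\tau(t/r)\big)+\lambda&&\text{if }|s|<r.\end{aligned}$$

*Proof.* On $\{s\ne0\}$ put $J=2\rho^2-s\tau'(s)\ge1+s^2+2\rho^2$, and consider the vector fields

$$Z_1=J^{-1}(-\tau'(s),\,2\rho),\qquad Z_2=J^{-1}(\rho,\,-s).$$

The derivative of $(\rho s,c)$ is $(1,0)$ along $Z_1$ and $(0,1)$ along $Z_2$. The components of $Z_1$ are bounded in absolute value by $1/|s|$ and $1$. We have $|Z_2|\le\frac12$, and the flow of $Z_2$ is complete in $\{s\neq0\}$ because $|s/J|\le|s|$.

We first reach the value $u'$. If $|s|\ge r$, follow $Z_1$ during the time $u'-\rho s$. The second coordinate remains at least $r/2$ in absolute value, the length of the path is at most $t(1+2/r)\le3r$, and $c$ is unchanged.

If $|s|<r$, choose $\rho_1=\rho\pm r$ with $|\rho_1|=|\rho|+r$, and set $s_1=u'/\rho_1$. Then

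$$|s_1|\le\frac{|\rho||s|+t}{|\rho|+r}\le\max(|s|,t/r)\le r .$$

So the displacement is at most $3r$, and $c(\rho_1,s_1)\ge\min(c(\rho,s),\tau(t/r))$.

Finally, follow $Z_2$ during the time $\lambda$. If the second coordinate is $0$, then $c=\infty$ and this last move is omitted. □

Next we consider the second component of $f$. Let $\ell(z)=\operatorname{Re}z-\frac14|\operatorname{Im}z|$. The range of $q$ is the cone $\{\ell\ge0\}$. Given $x$ and a point $\zeta$ of this cone, choose $x'\in q^{-1}(\zeta)$ in the same closed quadrant as $x$. Then

$$|x'-x|^2\le|x_1'^2-x_1^2|+|x_2'^2-x_2^2|\le|\zeta-q(x)|. \tag{6}$$

The even function $m(\varphi)=\ell(e^{i\varphi})$ decreases on $[0,\pi/2]$, and $m(\pi/3)>\frac14$. For $v\in\mathbb C$ set $N(v)=\ell(z)^3$, where $z^3=v$ and $|\arg z|\le\pi/3$. Equivalently, $N(v)=|v|\,m(\frac13\arg v)^3$ with $|\arg v|\le\pi$.

The function $N$ is continuous. Off the real axis its gradient has norm $m^2(m^2+m'^2)^{1/2}\le\sqrt{17}/4$. Together with the monotonicity of $m$, this gives

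$$N\text{ is 2-Lipschitzian},\qquad N(v)\ge|v|/64,\qquad N(z^3)\ge\ell(z)^3\ \text{ if }\ell(z)\ge0. \tag{7}$$

**2.2. LEMMA.** *Let $0<r\le\frac14$, let $\sigma,\sigma'\ge0$ satisfy $\sigma-r^2\le\sigma'\le\sigma+r^3$, and let $v=e^{i\theta}(\sigma+q(x))^3$. If $|v'-v|\le r^7$ and $N(e^{-i\theta}v')\ge\sigma'^3$, then $v'=e^{i\theta'}(\sigma'+q(x'))^3$ for some $(x',\theta')$ within distance $5r$ of $(x,\theta)$.*

*Proof.* We may suppose $\theta=0$. Let $z=\sigma+q(x)$. We look for $z',\theta'$ with $e^{i\theta'}z'^3=v'$ and $\ell(z')\ge\sigma'$. Applying (6) to $\zeta=z'-\sigma'$, we then get a point $(x',\theta')$ whose squared distance to $(x,0)$ is at most

$$|z'-z|+r^2+\theta'^2. \tag{8}$$

If $|z|<4r^2$, take $\theta'=0$ and let $z'$ be a cube root of $v'$ with $|\arg z'|\le\pi/3$. Then $\ell(z')\ge\sigma'$ and $|z'|\le5r^2$, so (8) is at most $10r^2$.

Suppose $|z|\ge4r^2$. Then $|v'/v-1|\le r/64$. The cube root $z''=z(v'/v)^{1/3}$ of $v'$, given by the principal branch, satisfies

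$$|z''-z|\le r^7/|z|^2\le r^3/16,\qquad|z''|\ge3r^2 .$$

Also $|\arg z''|<\pi/2$, since $|\arg z|\le\arctan4$. If $|\arg z''|\le\pi/3$, we take $z'=z''$ and $\theta'=0$.

Otherwise let $z'$ be obtained by rotating $z''$ towards the positive real axis through the angle $\beta=4r^3/|z''|\le4r/3<\pi/6$, and compensate by $\theta'=\pm3\beta$. Since $-m'\ge\frac12$ on $[\pi/6,\pi/2]$,

$$\ell(z')\ge\ell(z'')+2r^3\ge\sigma-r^3/8+2r^3\ge\sigma'.$$

In both cases $|z'-z|\le5r^3\le2r^2$ and $|\theta'|\le4r$, so (8) is at most $19r^2$. □

**2.3. PROPOSITION.** *Let $0<r\le\frac14$, $0<t'<t\le r^7/2$ and $\Delta=t-t'$. Suppose that*

$$h(c+r)\le\max\big(h(c)-2\Delta,\ t'/128\big)\qquad\text{for all }c\in\mathbb R. \tag{9}$$

*Then the mapping* (5) *has property $P(7r,t,t')$.*

*Proof.* Let $b_0=(u,v)=f(\rho,s,x,\theta)$, and let $b=(u^*,v^*)$ satisfy $|b-b_0|<t$. Write $c,\sigma$ for the values at $(\rho,s)$, and put $h_*=\max(\sigma^3-2\Delta,t'/128)$. By (7), $N(e^{-i\theta}v)\ge\sigma^3$.

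There is a point $b'=(u',v')$ such that

$$|b'-b|<t',\qquad|u'-u|\le t,\qquad|v'-v|\le2t\le r^7,\qquad N(e^{-i\theta}v')\ge h_* .$$

Indeed, if $h_*=\sigma^3-2\Delta$, take $b'=b_0+(\Delta/t)(b-b_0)$. Otherwise take $u'=u^*$ and any $v'$ with $|v'-v^*|\le t'/2\le|v'|$. In both cases the last inequality follows from (7).

We now apply Lemma 2.1 to $u'$ and write $\sigma'=\sigma(\rho',s')$. We claim that, for a suitable $\lambda$,

$$\sigma'^3\le h_*,\qquad\sigma-r^2\le\sigma'\le\sigma+r^3. \tag{10}$$

If $|s|\ge r$, then (9) and continuity provide $\lambda\in[0,r]$ with $h(c+\lambda)=\min(\sigma^3,h_*)$. In this case $0\le\sigma-\sigma'\le(2\Delta)^{1/3}\le r^2$, which gives (10).

If $|s|<r$, take $\lambda=r$. By (4), $h(\tau(t/r))\le(t/r)^6\le t/128$, so (9) yields $h(\tau(t/r)+r)\le t'/128$. Hence $\sigma'^3\le\max(h(c+r),t'/128)\le h_*$. Again by (4), $\sigma\le r^2$ and $\sigma'\le\max(\sigma,(t/r)^2)\le\sigma+r^3$. This proves (10).

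Lemma 2.2 now gives $(x',\theta')$ such that $f(\rho',s',x',\theta')=b'$. The total displacement is at most $(16+25)^{1/2}r<7r$. □

**2.4. THEOREM.** *Suppose that $(r_n)$ is bounded and that*

$$t_n=O(r_n^7),\qquad\Delta_n/r_n=O(t_n^{1-\varepsilon})\ \text{ for each }\varepsilon\in(0,1). \tag{11}$$

*(Both estimates hold if $t_n=O(r_n^k)$ for every $k$.) Then all $C^\infty$ mappings from $\mathbb R^5$ to $\mathbb R^3$ which obey the scheme are open if and only if* (L) *holds.*

*Proof.* Sufficiency is Theorem 1.4(a). Suppose (L) fails. Dilations of the two spaces multiply $(r_n)$ and $(t_n)$ by arbitrary positive constants. So we may assume $3r_n\le\frac14$ and $t_n\le(3r_n)^7/2$ for all $n$.

Take $h$ from Lemma 1.3 and $\tau(s)=s^{-2}-s^2$. Conditions (4) hold, since $\tau(s)\ge6\log(1/|s|)$ for $0<|s|\le\frac14$. By (1) and Proposition 2.3, the mapping $p\mapsto f(21p)$ obeys the scheme. It is not open, and it remains to see that $\sigma$ is of class $C^\infty$.

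We use the notation of the proof of Lemma 1.3. For $\varepsilon\in(0,1)$ we have $\psi(x)\le C_\varepsilon x^{1-\varepsilon}$ on $(0,\infty)$, so (11) gives $w(a)=O(a^{1-\varepsilon})$. Put $W(a)=V(a)/a$. By (3), $D^kW(a)=O(a^{-\varepsilon})$ as $a\to0$, for all $k$ and $\varepsilon$.

On functions of $a=h(c)$, the operator $d/dc$ acts as $-WD$. Hence each derivative of $h^{1/3}$ is the product of $h^{1/3}$ by a polynomial in the functions $(D^jW)\circ h$. It is therefore $O(h^{1/4})=O(e^{-c/4})$ as $c\to+\infty$.

Consequently each partial derivative of $\sigma$ on $\{s\ne0\}$ is $O(|s|^{-K}e^{-1/(4s^2)})$ as $s\to0$, for some $K$, locally uniformly in $\rho$. Thus $\sigma$, which vanishes on $\{s=0\}$, is of class $C^\infty$ on $\mathbb R^2$. □

**2.5. COROLLARY.** *For each bounded sequence $(r_n)$ of positive numbers with $\sum r_n=\infty$, there are a scheme with steps $r_n$ and a $C^\infty$ mapping from $\mathbb R^5$ to $\mathbb R^3$ which obeys it and is not open. For $r_n=1/(n+1)$ one can take $t_n=2^{-n}$.*

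*Proof.* Choose $(t_n)$ inductively with $t_n\le\min(1,r_n)^n$ and $t_{n+1}\le\frac12t_n\min(1,r_{n+1}/r_n)$. Then (11) holds, and

$$r_{n+1}/\Delta_{n+1}\ge r_{n+1}/t_{n+1}\ge2r_n/t_n\ge r_n/\Delta_n .$$

So (L) fails by Remark 1.5(a). In the particular case, (11) is clear and $r_n/\Delta_n=2^{n+1}/(n+1)$ is nondecreasing. □

In a Euclidean space, the product of the relations $U_{r_n}$ converges in the sense of [3] exactly when $\sum r_n<\infty$. Thus, for balls of bounded radii, the convergence assumption in [3, Theorem 2.2] cannot be replaced by any weaker assumption on the radii alone, even for smooth mappings.

## 3. Subanalytic Multifunctions and Analytic Mappings

Throughout this section the spaces are Euclidean and $r_n\to0$.

We refer to [6] for o-minimal structures on the real field. Such a structure is *polynomially bounded* if each definable function of one variable is $O(x^k)$ at $+\infty$ for some $k$. This is the case for the semialgebraic sets and for the globally subanalytic sets. We call a set *locally definable* if its intersection with each compact box is definable. Subanalytic sets, and in particular graphs of analytic mappings, are locally definable in the second of these structures.

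We need three known facts.

* **Curve selection** [6]. If $b$ is in the closure of a definable set $S$, there is a continuous definable curve $\gamma\colon(0,1)\to S$ with $\gamma(s)\to b$ as $s\to0$.
* **Finiteness of exponents** [13], [6, Section 4]. Suppose the structure is polynomially bounded and $G\colon I\times(0,1)\to(0,\infty)$ is definable. There is a finite set $\Lambda\subset\mathbb R$ such that, for each $\rho\in I$, one has $G(\rho,s)\sim cs^\lambda$ as $s\to0$ for some $c>0$ and $\lambda\in\Lambda$.
* **Growth dichotomy** [12]. If the structure is not polynomially bounded, the exponential function is definable.

The next proposition says that, where openness fails, the relative gain of a step is at most proportional to its length.

**3.1. PROPOSITION.** *Let $F\colon\mathbb R^d\rightrightarrows\mathbb R^m$ be closed and locally definable in a polynomially bounded o-minimal structure. If $F$ is not open, there are $C,\delta>0$ such that property $P(r,t,t')$ with $r,t<\delta$ implies $t-t'\le Crt$.*

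*Proof.* Choose $(a,b)\in F$ and $R\in(0,1]$ such that $F(B_R(a))$ is not a neighborhood of $b$. The sets $E_\rho=F(B_\rho(a))\cap B_1(b)$, $0<\rho\le R$, form a definable family of compact sets containing $b$. Select a continuous definable curve $\gamma$ in $U_{1/2}(b)\setminus E_R$ which tends to $b$, and set

$$G(\rho,s)=d(\gamma(s),E_\rho)=d\big(\gamma(s),F(B_\rho(a))\big).$$

The function $G$ is definable, positive, nonincreasing in $\rho$ and continuous in $s$. It tends to $0$ with $s$.

By the finiteness of exponents, two radii $\rho_1<\rho_2$ have the same exponent. Hence there are $M,s_0>0$ with

$$G(\rho_1,s)\le M\,G(\rho_2,s)\qquad(0<s\le s_0).$$

Let $\delta=\min(\rho_2-\rho_1,G(\rho_2,s_0))$, and suppose $P(r,t,t')$ holds with $r,t<\delta$. Choose $s\le s_0$ such that $G(\rho_2,s)=t$.

For $\rho_1\le\rho\le\rho_2-r$ we have $G(\rho,s)\ge t$. Let $y$ be a point of $E_\rho$ nearest to $\gamma(s)$. Apply $P(r,t,t')$ to points of the segment $[y,\gamma(s)]$ whose distance from $y$ increases to $t$. We get

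$$G(\rho+r,s)\le G(\rho,s)-(t-t').$$

Starting from $\rho_1$, this can be repeated $p=\lfloor(\rho_2-\rho_1)/r\rfloor\ge(\rho_2-\rho_1)/(2r)$ times. Therefore $p(t-t')\le G(\rho_1,s)\le Mt$, and we can take $C=2M/(\rho_2-\rho_1)$. □

**3.2. THEOREM.** *Let $r_n\to0$. If* (S) *holds, each closed multifunction between Euclidean spaces which is locally definable in a polynomially bounded o-minimal structure and obeys the scheme is open. If* (S) *fails, some closed semialgebraic multifunction from $\mathbb R$ to $\mathbb R^2$ obeys the scheme and is not open.*

*Proof.* The first assertion follows from Proposition 3.1. For the second, let

$$F(x)=\{(u,v):|v|\ge(1-x)|u|\}\quad(x\ge0),\qquad F(x)=\emptyset\quad(x<0).$$

This multifunction is not open at the origin. For $z=(u,v)$, $0\le x\le1$ and $k=1-x$,

$$d(z,F(x))=(k|u|-|v|)^+(1+k^2)^{-1/2}.$$

As long as this distance is positive, its logarithmic derivative in $x$ is at most $-1/k+k/(1+k^2)\le-\frac12$. It vanishes for $x\ge1$. Hence $d(z,F(x+r))\le e^{-r/2}d(z,F(x))$ for $x,r\ge0$.

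If (S) fails, then $\Delta_n/t_n=O(r_n)$ tends to $0$, so that $\log(t_n/t_{n+1})\le Kr_n$ for some $K$ and all $n$. Using the step $r_n/2$, we see that $x\mapsto F(4Kx)$ obeys the scheme. □

Polynomial boundedness is exactly the property which makes the series dispensable.

**3.3. COROLLARY.** *An o-minimal structure on the real field is polynomially bounded if and only if each closed definable multifunction which obeys a scheme with $t_n=2^{-n}$ and $r_n\to0$ is open.*

*Proof.* Such schemes satisfy (S), which gives one implication. If the structure is not polynomially bounded, the function $k(x,u)=\min(|u|,\frac14)^{e^x}$ is definable. For $x\ge0$ it is 1-Lipschitzian in $u$. Let $F(x)=\{(u,v):|v|\ge k(x,u)\}$ for $x\ge0$, and $F(x)=\emptyset$ otherwise. This multifunction is closed and is not open at the origin.

If $(u,v)\in U_t(F(x))$, then $|v|\ge k(x,u)-2t$. Since $k(x+r,u)=k(x,u)^{e^r}$, property $P(2r,t,t/2)$ holds as soon as $p=e^r$ satisfies

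$$a^p\le\max(a-2t,\ t/4)\qquad(0\le a\le\tfrac14).$$

For fixed $t$ this is true when $p$ is large. For fixed $p>1$ it is true when $t$ is small. Indeed, with $\vartheta=1-4^{1-p}$ we have $a-a^p\ge\vartheta a$, which settles $a\ge2t/\vartheta$, and $(2t/\vartheta)^p\le t/4$ for small $t$. Hence $F$ obeys a scheme with $t_n=2^{-n}$ and $r_n\to0$. □

For analytic mappings, Taylor's formula adds the constraint $t-t'=O(r^2)$ to that of Proposition 3.1. We construct a single mapping which attains both bounds at all points and all small scales.

Identify $\mathbb C^2$ with $\mathbb R^4$, with its real scalar product. Let $H\colon\mathbb C^2\to\mathbb R^3$ be the Hopf mapping

$$H(b)=\big(|b_1|^2-|b_2|^2,\ 2b_1\bar b_2\big).$$

It satisfies $|H(b)|=|b|^2$ and $H(e^{i\varphi}b)=H(b)$. For a unit vector $e\in\mathbb R^3$ we have $\langle e,H(b)\rangle=\langle A_eb,b\rangle$, where $A_e$ is Hermitian with eigenvalues $1$ and $-1$. On the complex line $L_e=\ker(A_e-I)$ we have $H(\beta)=|\beta|^2e$; in particular $H$ is onto. The symmetric real bilinear mapping $B$ associated with $H$ satisfies $\langle e,B(b,\beta)\rangle=\langle b,A_e\beta\rangle$, whence $|B(b,\beta)|\le|b||\beta|$.

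Given $b\ne0$ and $v'\in\mathbb R^3$, choose $b'\in H^{-1}(v')$ whose Hermitian product with $b$ is real and nonnegative. Then $\langle H(b),H(b')\rangle=2\langle b,b'\rangle^2-|b|^2|b'|^2$, which gives $|H(b')-H(b)|=|b'-b|\,|b'+b|$. Thus

$$|b'-b|\le|v'-H(b)|/|b|. \tag{12}$$

Consider the quadratic mapping $Q(b,y)=(\langle y,b\rangle,H(b))$ from $\mathbb R^4\times\mathbb R^4$ to $\mathbb R\times\mathbb R^3$, and set

$$g(a,\xi)=Q(b,y),\qquad\text{where }y=e^{|\xi|^2}\xi,\quad b=(1+|y|^2)a. \tag{13}$$

The change of variables is an analytic diffeomorphism of $\mathbb R^8$; its role is to make the estimates uniform at infinity. The range of $g$ contains $0$ and omits $(u,0)$ for $u\ne0$, so $g$ is not open. The proof below uses a second-order move when no first-order move is efficient, an idea familiar from the study of strict saddle points [7].

**3.4. PROPOSITION.** *There are $C,\varepsilon_0>0$ such that $g$ has property*

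$$P\big(C(\varepsilon+\sqrt{\varepsilon t}),\ t,\ (1-\varepsilon/2)t\big)\qquad\text{for all }0<t\le1,\ 0<\varepsilon\le\varepsilon_0 .$$

*Proof.* All implied constants are absolute, and $\varepsilon_0$ is a sufficiently small absolute constant. It suffices to treat a target $Q(b,y)+(p,w)$ with $p^2+|w|^2=t^2$, $0<t\le1$. Put $\delta=\varepsilon+\sqrt{\varepsilon t}$ and $\mu=1+|y|$. We shall find $b'$ and $y'=(1+\lambda)y+\eta$ such that $Q(b',y')$ is within $(1-\varepsilon/2)t$ of the target and

$$|\lambda|+|\eta|=O(\delta),\qquad|b'-b|+|b|\,(|\lambda|+|\eta|)=O(\mu\delta). \tag{14}$$

Let us first check that (14) moves $(a,\xi)$ by $O(\delta)$. The mapping $y\mapsto\xi$ is 1-Lipschitzian, and $d\log|y|/d|\xi|=|\xi|^{-1}+2|\xi|\ge1$. So $|\xi'-\xi|\le|\log(1+\lambda)|+|\eta|=O(\delta)$. Moreover $(1+|y'|^2)/(1+|y|^2)=1+O(|\lambda|+|\eta|)$, so that $|a'-a|=O(\mu\delta/(1+|y|^2))=O(\delta)$.

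*Case 1: $|b|^2<t/100$.* Write $w=|w|e$ with $|e|=1$. As $L_e$ has real dimension two, it contains a vector $\beta$ with

$$|\beta|^2=\varepsilon t,\qquad\langle y,\beta\rangle=0,\qquad\langle b,\beta\rangle\ge0 .$$

Let $b'=b+\beta$ and $\lambda=0$. Then $H(b')=H(b)+\varepsilon te+\omega$, where $\omega=2B(b,\beta)$ satisfies $\langle e,\omega\rangle\ge0$ and $|\omega|\le\sqrt\varepsilon\,t/5$.

Since $|b'|\ge|\beta|$, there is $\eta$ with $|\eta|\le\sqrt{\varepsilon t}$ and $\langle\eta,b'\rangle=\pm\varepsilon t$, the sign being that of $p$. Using $|p|+|w|\ge t$, we bound the square of the new residual by

$$(|p|-\varepsilon t)^2+(|w|-\varepsilon t)^2+2\varepsilon t|\omega|+|\omega|^2\le\big(1-2\varepsilon+2\varepsilon^2+\tfrac25\varepsilon^{3/2}+\tfrac1{25}\varepsilon\big)t^2\le(1-\varepsilon/2)^2t^2 .$$

Estimates (14) are clear.

In the remaining cases $|b|^2\ge t/100$. By (12) there is $\tilde b$ such that

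$$H(\tilde b)=H(b)+\varepsilon w,\qquad|\tilde b-b|\le\varepsilon t/|b|\le\min(10\varepsilon,\,100\varepsilon|b|).$$

In particular $|b|/2\le|\tilde b|\le2|b|$.

*Case 2: $|b|^2\ge t\mu$.* Take $b'=\tilde b$, $\lambda=0$, and $\eta$ parallel to $b'$ with $\langle\eta,b'\rangle=\varepsilon p-\langle y,b'-b\rangle$. Then $Q(b',y')=Q(b,y)+\varepsilon(p,w)$, and

$$|\eta|\le2\varepsilon t/|b|+2\mu\varepsilon t/|b|^2 .$$

Hence $|\eta|\le4\varepsilon$ and $|b||\eta|\le4\mu\varepsilon$, which gives (14).

We are left with $t/100\le|b|^2<t\mu$. Now $|b|\le\mu$, so for (14) it suffices to have $|\lambda|+|\eta|=O(\delta)$ and $|b'-b|=O(\mu\delta)$. Write $y=|y|\nu$ with $|\nu|=1$, and let $s=\langle\nu,b\rangle$.

*Case 3: $|s||b|\ge10^{-5}t$.* Take $b'=\tilde b$. Since $|\langle\nu,b'\rangle-s|\le10^5\varepsilon|s|$, there is $\lambda=O(\varepsilon)$ with $(1+\lambda)\langle\nu,b'\rangle=s$. Take $\eta$ parallel to $b'$ with $\langle\eta,b'\rangle=\varepsilon p$. Then $|\eta|\le20\varepsilon$, and again $Q(b',y')=Q(b,y)+\varepsilon(p,w)$.

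*Case 4: $|s||b|<10^{-5}t$.* We restore the value $s$ by moving along a fiber of $H$. Put

$$\gamma_0=\frac{\sqrt\varepsilon\,t}{100|b|},\qquad\varphi_0=400\sqrt\varepsilon,\qquad\hat b=\tilde b+\gamma i\nu .$$

Here $\gamma=0$ if $|\langle i\nu,\tilde b\rangle|\ge\gamma_0$. Otherwise $\gamma=\pm2\gamma_0$, with the sign chosen so that $\omega:=2B(\tilde b,\gamma i\nu)$ satisfies $\langle w,\omega\rangle\ge0$; when $\gamma=0$ we set $\omega=0$. In both cases $k:=\langle i\nu,\hat b\rangle$ satisfies $|k|\ge\gamma_0$.

With $\tilde s=\langle\nu,\tilde b\rangle$ we have $\langle\nu,e^{i\varphi}\hat b\rangle=\tilde s\cos\varphi-k\sin\varphi$, and

$$|\tilde s\cos\varphi_0-s|\le\frac{\varepsilon t}{|b|}+\frac{|s|\varphi_0^2}2\le\frac{2\varepsilon t}{|b|}=\frac{\gamma_0\varphi_0}2\le|k|\sin\varphi_0 .$$

By the intermediate value theorem there is $\varphi\in[-\varphi_0,\varphi_0]$ such that $b'=e^{i\varphi}\hat b$ satisfies $\langle\nu,b'\rangle=s$. As $|\gamma|\le2\sqrt\varepsilon\,|b|$, we have

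$$|b'-b|=O(\sqrt\varepsilon\,|b|)=O(\sqrt{\varepsilon t\mu}),\qquad|b'|\ge|b|/2 .$$

Take $\lambda=0$ and choose $\eta$ as in Case 3. Then (14) holds and

$$Q(b',y')=Q(b,y)+\varepsilon(p,w)+\big(0,\ \omega+H(\gamma i\nu)\big).$$

Here $|\omega|\le\sqrt\varepsilon\,t/10$ and $|H(\gamma i\nu)|=\gamma^2\le\varepsilon t/25$. Since $\langle w,\omega\rangle\ge0$, the new residual is at most

$$t\big((1-\varepsilon)^2+\varepsilon/100\big)^{1/2}+\varepsilon t/25\le(1-\varepsilon/2)t .\qquad\square$$

**3.5. THEOREM.** *Let $r_n\to0$. All real analytic mappings between Euclidean spaces which obey the scheme are open if and only if* (A) *holds. Whenever* (A) *fails, the mapping $g\colon\mathbb R^8\to\mathbb R^4$ of* (13) *is a counterexample, up to dilations of the two spaces.*

*Proof.* Let $F$ be an analytic mapping which obeys the scheme and is not open at $a$. Proposition 3.1 gives $\Delta_n=O(r_nt_n)$.

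The derivative $F'(a)$ is not onto, so there is a unit vector $e$ such that $\langle e,F(x)-F(a)\rangle\le K|x-a|^2$ near $a$. Apply $(*)$ to the targets $F(a)+te$ with $0<t<t_n$. For large $n$ we get $t_{n+1}>t-Kr_n^2$, whence $\Delta_n\le Kr_n^2$. Thus (A) fails.

Conversely, suppose (A) fails. After a dilation we may assume $t_0\le1$. The numbers $\varepsilon_n=2\Delta_n/t_n$ satisfy

$$\varepsilon_n=O(r_n),\qquad\sqrt{\varepsilon_nt_n}=\sqrt{2\Delta_n}=O(r_n).$$

By Proposition 3.4 there is $K$ such that $g$ has property $P(Kr_n,t_n,t_{n+1})$ for all large $n$. For each of the other indices, finitely many applications of that proposition with $\varepsilon=\varepsilon_0$ give $P(R_n,t_n,t_{n+1})$ for some finite $R_n$. After increasing $K$, the mapping $z\mapsto g(Kz)$ obeys the scheme. □

The following consequence should be compared with Corollary 2.5.

**3.6. COROLLARY.** *If $r_n=o(1/n)$, each real analytic mapping between Euclidean spaces which obeys a scheme with steps $r_n$ is open. This is false for $r_n=1/(n+1)$.*

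*Proof.* Suppose $r_n=o(1/n)$ and (A) fails. Then $t_n=\sum_{k\ge n}\Delta_k=O(\sum_{k\ge n}r_k^2)=o(1/n)$. On the other hand, for some $K$ and all large $n$,

$$t_{n+1}\ge(1-Kr_n)t_n\ge nt_n/(n+1).$$

So $(nt_n)$ is eventually nondecreasing, a contradiction. For $r_n=t_n=1/(n+1)$, condition (A) fails. □

**3.7. Remarks.** (a) The theorem of Borwein and Zhuang, in the form [3, Corollary 2.8], concerns steps $s$ which reduce a residual $\delta(s)$ to $\alpha(s)$. It assumes $\limsup_{s\to0}s^{-1}\delta^{-1}(\alpha(s))<1$. Taking $\varepsilon=t=s$ in Proposition 3.4, we see that a dilation of $g$ has property $P(s,s,s-s^2/2)$ for all small $s$. Hence this assumption cannot be relaxed to $\delta^{-1}(\alpha(s))\le s-s^2/2$, even for analytic mappings and $\delta(s)=s$.

(b) Some restriction on the scheme is necessary in Theorem 2.4. The estimate $\Delta_n=O(r_n^2)$ in the proof of Theorem 3.5 uses only two derivatives. So the scheme $r_n=1/(n+1)$, $t_n=(n+1)^{-1/2}$ implies openness for $C^2$ mappings, although it violates (L). We do not claim that (11) is the weakest possible restriction.
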